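\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Hel}{\mathbb{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cp}{C_{\mathrm{push}}}
\newcommand{\Cc}{C_{\mathrm{cov}}}
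\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textnormal{\textsc{ChainExO}}}

\title{\Alg{}: Square-Root Regret for Adversarial MDPs with\\ Nonparametric Transitions and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov decision processes with adversarial losses, an arbitrarily large state space, and an unknown transition from a nonparametric class whose log-likelihoods have metric entropy $\delta^{-p}$. The learner plays $T$ episodes of horizon $L$ with $A$ actions and competes with a finite policy class $\Pi$. Existing methods either pay a factor exponential in $L$ or have regret of order $T^{(p+1)/(p+2)}$, which is nearly linear for large $p$. We give an algorithm, Chained Exploration by Optimization (\Alg{}), whose regret in low-rank MDPs, and more generally under pushforward coverability, is $\otil(\sqrt{T\log|\Pi|})$ \emph{for every} $p$, up to a factor polynomial in $L$, $A$, and the rank. The bound holds under bandit feedback. The exponent $p$ acts as an effective horizon: with full information, the minimax dependence on $A$ and $T$ is $\sqrt{A^{\lceil p/2\rceil}T}$ up to logarithmic factors. Under coverability alone, we show that the minimax exponent of $T$ is $\max\{\frac12,\frac{p}{p+2}\}$ with full information and $\max\{\frac12,\frac{p-1}{p}\}$ with bandit feedback. The analysis carries the second-order correction of \citet{zhang2026} to arbitrary order, using a low-degree expansion of the likelihood ratio, a coupling with a small tabular MDP, and chaining. Our results are statistical, and the algorithm is not computationally efficient.
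\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP), a learner acts repeatedly under a fixed transition while the losses change arbitrarily between episodes \citep{evendar2009,zimin2013,jin2020}. When the transition is unknown, a basic issue is how accurately it must be learned in order to compete with the best policy in hindsight.

For tabular MDPs with $X$ states, $A$ actions, horizon $L$, and $T$ episodes, \citet{zhang2026} and \citet{li2026} recently established the minimax regret $\widetilde\Theta(L\sqrt{XAT})$. This is less than one would expect from estimating a transition with up to $X^2A$ parameters. In the analysis of \citet{zhang2026}, a correction removes the first-order effect of the estimation error. What remains is a squared Hellinger distance, whose sum over the episodes is of lower order.

For large state spaces, known bounds still pay for the model at first order. Let the transition lie in a class $\calP$ of low-rank models, and let the benchmark be a finite policy class $\Pi$. For finite $\calP$, \citet{liu2025} obtain regret of order $\sqrt{T\log(|\Pi||\calP|)}$. For a nonparametric class with entropy $\delta^{-p}$, discretization turns this into $T^{(p+1)/(p+2)}$, which is $T$ times the Hellinger error of estimating the model. Dynamics of smoothness $s$ on a $D$-dimensional state space have $p=2D/s$, so this rate is nearly linear in high dimension. Importance weighting of whole trajectories needs no model and gives $\sqrt{A^LT\log|\Pi|}$, but it is exponential in the horizon. We therefore ask:
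\begin{center}
\emph{Is the regret over long horizons limited by the rate at which the transition can be estimated?\\ If not, what does a nonparametric transition cost?}
\end{center}

\paragraph{Contributions.}
We show that the estimation rate is not the limit, and we determine the minimax exponent of $T$ under two standard coverage conditions and both feedback models. The table lists the rates, omitting logarithms and polynomial factors in $L$, the coverage coefficient, and $\log|\Pi|$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
 & Low rank or pushforward coverable & Coverable\\
\midrule
Discretizing the model class & $T^{\frac{p+1}{p+2}}$ & $T^{\frac{p+1}{p+2}}$\\
This paper, full information & $\sqrt{A^{\lceil p/2\rceil}T}$ & $T^{\max\{\frac12,\frac{p}{p+2}\}}$\\
This paper, bandit feedback & $\sqrt{A^{\lceil p/2\rceil+1}T}$ & $T^{\max\{\frac12,\frac{p-1}{p}\}}$\\
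\bottomrule
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thm:push}, is the left column: regret $\otil(\sqrt T)$, polynomial in the horizon, for every $p$. We are not aware of such a bound even for a fixed and known loss. The degree of the polynomial grows with $p$, and this is necessary. Theorem~\ref{thm:lower} matches all four of our bounds, except for one factor of $\sqrt A$ in the lower left entry. The right column, Theorem~\ref{thm:cov}, shows that coverability alone permits $\otil(\sqrt T)$ regret exactly when $p\le2$. Above this threshold, bandit feedback is polynomially harder than full information, although the two are equally hard in tabular MDPs.

The upper bounds rest on three components: (i) an expansion of the trajectory likelihood ratio to degree $k-1$, whose remainder is of order $k$ in the error of the transition; (ii) a coupling that represents a pushforward coverable MDP as a random MDP with few states, so that low-degree functions behave like linear functions in bounded dimension; and (iii) a multi-scale information potential, which shows that high powers of the estimation error have a bounded sum over time. Entropy is measured throughout in the uniform norm on log-likelihoods, which is a stronger metric than the Hellinger distance.

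\subsection{Related Work}

\paragraph{Adversarial MDPs.}
The tabular bound of \citet{jin2020} was improved in $X$ by \citet{kulkarni2026} and then made optimal by \citet{zhang2026} and \citet{li2026}. For linear MDPs with known features, \citet{liu2026} give an efficient algorithm with $\sqrt T$ regret. For low-rank MDPs with a finite model class, the rate was reduced from $T^{5/6}$ \citep{zhao2023} to $T^{2/3}$ \citep{liu2024} and then to $\sqrt T$ \citep{liu2025}. We do not improve these finite-class or parametric bounds.

\paragraph{General decision making.}
Upper bounds based on the decision-estimation coefficient contain a model estimation cost that is absent from the lower bounds \citep{foster2021}. It can be replaced by $\log|\Pi|$ after taking the convex hull of the models, which for MDPs costs a factor exponential in the horizon \citep{foster2022}. \citet{liu2025} and \citet{chen2025} interpolate by learning over a partition of the models. Our algorithm uses their idea at all scales at once, within the template of exploration by optimization \citep{lattimore2020,lattimore2021,xu2023}. Chaining of mutual information is due to \citet{asadi2018}, and \citet{gouverneur2024} apply it to the actions of a bandit problem.

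\paragraph{Policy learning and debiasing.}
With stochastic losses and no model class, competing with $\Pi$ can require a number of episodes exponential in the rank \citep{sekhari2021} or in the horizon \citep{jia2023}. With a model class and low Bellman rank, methods based on average Bellman errors need only uniform convergence \citep{du2021}. This leads to roughly $\eps^{-\max\{2,p\}}$ episodes for accuracy $\eps$, an exponent that still grows with $p$. In off-policy evaluation, doubly robust estimators attain the parametric rate when their nuisance functions converge faster than $n^{-1/4}$ \citep{kallus2020}. The work closest in spirit to ours is \citet{shi2021}, which uses higher-order U-statistics in the manner of \citet{robins2008} to allow any polynomial nuisance rate. It evaluates one policy from stationary data with bounded density ratios. Our learner must explore, has no overlap guarantee, and sees each loss function in only one episode.

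\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
The state space has finite, disjoint layers $\calX_0=\{x_0\},\calX_1,\ldots,\calX_L=\{x_L\}$. None of our bounds depends on their sizes. The action set $\calA$ has $A\ge2$ elements. We write $y=(x,a)$ for a pair and $z=(y,x')$ for a triple with $x'$ in the next layer, and we abbreviate $P(x'|y)$ as $P(z)$. A trajectory $\tau$ consists of triples $z_h=(y_h,x_{h+1})$ for $h=0,\ldots,L-1$. Its law under a transition $P$ and a Markov policy $\pi$ is $\PP^{P,\pi}$, with expectation $\E^{P,\pi}$. The probabilities of visiting $y$ and $z$ are $q^{P,\pi}(y)$ and $q^{P,\pi}(z)$. If $\pi$ is replaced by a distribution $\rho$ on policies, the policy is first drawn from $\rho$. For a loss $\ell$ that maps pairs to $[0,1]$, let $V_{P,\ell}(\pi)\triangleq\E^{P,\pi}\sum_h\ell(y_h)$.

The learner knows a finite policy class $\Pi$ and a class $\calP$ containing the true transition $P$. In episode $t$, the adversary chooses $\ell_t$, possibly using earlier episodes, while the learner chooses $\pi_t$. The observation $o_t$ is the trajectory together with all of $\ell_t$ (\emph{full information}) or the losses of the visited pairs (\emph{bandit feedback}). For $T\ge2$, the regret is
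\[
\Reg\triangleq\max_{\pi\in\Pi}\E\sum_{t=1}^T\big(V_{P,\ell_t}(\pi_t)-V_{P,\ell_t}(\pi)\big).
\]
Some restriction on the benchmark is needed, since competing with all policies costs $T^{(p+1)/(p+2)}$ already in nonparametric contextual bandits \citep{rigollet2010}. The learner can round each loss it sees to an independent bit with the same mean. We therefore assume that losses are binary, so the set of observations is finite.

\paragraph{Coverage.}
The pushforward coverability \citep{xie2021,amortila2024} and the coverability \citep{xie2023} are
\[
\Cp\triangleq\sup_{P\in\calP}\max_{h<L}\sum_{x'\in\calX_{h+1}}\max_{y\in\calX_h\times\calA}P(x'|y),\qquad
\Cc\triangleq\sup_{P\in\calP}\max_{h<L}\sum_{y\in\calX_h\times\calA}\max_{\pi\in\Pi}q^{P,\pi}(y).
\]
Both are at least one, and $\Cc\le A\Cp$. If every layer of every $P\in\calP$ has rank at most $d$, then $\Cp\le d$. Indeed, every row is a combination with coefficients in $[-1,1]$ of a maximum-volume basis of rows, so it is bounded by their sum. The features need not be known, and different models need not share a covering distribution.

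\paragraph{Entropy.}
Let $\dist(P,Q)\triangleq\max_z|\log(P(z)/Q(z))|$, with $0/0=1$. Let $\calH(\delta)$ be the logarithm of the smallest number of sets of diameter at most $\delta$ that partition $\calP$. We assume that it is finite. The class has \emph{entropy exponent} $p>0$ with constant $B\ge1$ if $\calH(\delta)\le B\delta^{-p}$ for all $\delta\le1$.

For example, let $P(z)\propto P_0(z)e^{f(z)}$, where $P_0$ is a known transition and $f$ ranges over functions bounded by one. Then $\Cp$ is at most $e^2$ times that of $P_0$, and $\calH(\delta)$ is at most the sup-norm covering entropy of these functions at radius $\delta/4$. If the states lie in $[0,1]^D$ and $f$ ranges over an $s$-H\"older ball in $(x,x')$ for each layer and action, then $p=2D/s$ and $B=\order_{D,s}(LA)$.

\paragraph{Two inequalities.}
For nonnegative measures on a finite set, let $\Hel(M,M')\triangleq\|\sqrt M-\sqrt{M'}\|_2$. Then $\Hel^2(M,M')\le\|M-M'\|_1$, and for distributions $\mathrm{TV}^2\le\Hel^2\le\mathrm{KL}$. In particular, the mutual information satisfies
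\begin{equation}\label{eq:info}
\E\,\Hel^2\big(\mathrm{law}(o\,|\,\theta),\mathrm{law}(o)\big)\le I(\theta;o).
\end{equation}
For two joint distributions of a pair $(u,v)$, we also have
\begin{equation}\label{eq:cond}
\sum_uM(u)\,\Hel^2\big(M(\cdot|u),M'(\cdot|u)\big)\le4\,\Hel^2(M,M').
\end{equation}
Indeed, the left-hand side is the squared norm of the sum of the vectors $\sqrt{M(u,v)}-\sqrt{M'(u,v)}$ and $(\sqrt{M'(u)}-\sqrt{M(u)})\sqrt{M'(v|u)}$, each of norm at most $\Hel(M,M')$.

\paragraph{Other notation.}
The symbol $\lesssim$ hides absolute constants, $\order_p$ hides constants depending on $p$, and $\otil$ also hides logarithms. For a measure $M$, we write $M[f]\triangleq\sum_uM(u)f(u)$.

\section{Chained Exploration by Optimization}\label{sec:alg}

We first recall where the rate $T^{(p+1)/(p+2)}$ comes from (Section~\ref{sec:review}). We then explain how a higher-order expansion avoids it (Section~\ref{sec:idea}), and state the algorithm and its guarantees (Section~\ref{sec:guarantee}). The first two subsections are informal.

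\subsection{Review of Learning over a Partition}\label{sec:review}

The method of \citet{liu2025} learns the best policy and the cell of a partition that contains $P$. With cells of diameter $\delta$, there are $\log|\Pi|+\calH(\delta)$ nats to learn. Models within a cell are never distinguished, so the analysis must handle their mixtures, and a mixture of MDPs is not an MDP. Replacing each mixture by one member of the cell costs order $\delta$ per episode. The result is
\[
\sqrt{T\big(\log|\Pi|+\calH(\delta)\big)}+T\delta,
\]
and the best choice of $\delta$ gives $T^{(p+1)/(p+2)}$. To reach $\sqrt T$, we have to improve both terms.

\subsection{General Idea: Expanding the Likelihood Ratio}\label{sec:idea}

Let $Q$ be close to $P$, and let $v(z)=P(z)/Q(z)-1$. Under every policy,
\begin{equation}\label{eq:expand}
\frac{\PP^{P,\pi}(\tau)}{\PP^{Q,\pi}(\tau)}=\prod_h\big(1+v(z_h)\big)=1+\sum_hv(z_h)+\sum_{h<h'}v(z_h)v(z_{h'})+\cdots.
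\end{equation}
The review above keeps only the constant term. The linear term contributes $\sum_yq^{Q,\pi}(y)[(P-Q)V](y)$ to the loss, where $V$ is the value function under $Q$. This is the type of error that the bias of \citet{zhang2026} cancels. We keep all terms of degree less than $k$, which reduces the error from $\delta$ to $\delta^k$.

Let $\calF_m$ be the linear span of the functions of $\tau$ that depend on at most $m$ of its triples. The truncated expansion lies in $\calF_{k-1}$, and so does any mixture of such expansions. The dimension of $\calF_m$ grows with the number of states. However, under pushforward coverability, the successors of all pairs can be sampled jointly so that only about $\Cp$ states per layer are reachable. Given this sample, the dimension is small, and its expectation is at most
\[
D_m\triangleq\big(4mLA\Cp\log(2A\Cp)\big)^m.
\]

It remains to improve the entropy term. An error of size $\delta$ reveals about $\delta^2$ nats per episode, so it can persist for about $\calH(\delta)/\delta^2$ episodes. In each of them, the squared remainder of the expansion is about $\delta^{2k}$. Scale $\delta$ thus costs $\delta^{2k-2}\calH(\delta)$ in total, which is bounded once $2k-2\ge p$. This suggests learning the cell of $P$ at every scale, with weight $\delta^{2k-2}$ on scale $\delta$.

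\subsection{Algorithm Overview and Guarantees}\label{sec:guarantee}

Fix integers $k\ge2$ and $J\ge0$. For $j=0,\ldots,J$, let $\eps_j\triangleq2^{-j}$ and $\lambda_j\triangleq\eps_j^{2k-2}$. Let $\mathcal C_j$ be the common refinement of smallest partitions of $\calP$ with diameters at most $\eps_0/4,\ldots,\eps_j/4$. Let $\Theta_j\triangleq\Pi\times\mathcal C_j$. A comparator $\pi^\star$ and a transition $P$ determine a label $\theta_j\in\Theta_j$, consisting of $\pi^\star$ and the cell of $P$. Define
\[
\Gamma_{k,J}\triangleq1+\log|\Pi|+\sum_{j=0}^J\eps_j^{2k-2}\,\calH(\eps_j/4).
\]
Since $\sum_{j\ge i}\lambda_j\le\frac43\lambda_i$, we have
\begin{equation}\label{eq:penalty}
\sum_{j=0}^J\lambda_j\log|\Theta_j|\le\tfrac43\Gamma_{k,J}.
\end{equation}
Algorithm~\ref{alg:main} keeps a distribution on the labels of each scale. In each episode, it chooses how to play and how to update these distributions, so that the regret is offset by an increase in the weights of the true labels. The expansion and the coupling appear only in the analysis.

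\begin{algorithm}[t]
\caption{Chained Exploration by Optimization (\Alg{})}\label{alg:main}
\KwIn{Order $k$, depth $J$, and learning rate $\eta>0$.}
Let $w_{1,j}$ be uniform on $\Theta_j$ for $j=0,\ldots,J$.\;
\For{$t=1,\ldots,T$}{
Find a distribution $\rho$ on $\Pi$ and distributions $\hat w_j(\cdot|\pi,o)$ on $\Theta_j$ that minimize
\begin{equation}\label{eq:program}
\sup_{P\in\calP,\ \ell,\ \pi^\star\in\Pi}\E\bigg[V_{P,\ell}(\pi)-V_{P,\ell}(\pi^\star)-\frac2\eta\sum_{j=0}^J\lambda_j\log\frac{w_{t,j}(\theta_j)+\hat w_j(\theta_j|\pi,o)}{2w_{t,j}(\theta_j)}\bigg],
\end{equation}
where $\pi\sim\rho$, $o$ is the observation under $(P,\ell,\pi)$, and $\theta_j$ is the label of $(\pi^\star,P)$.\;
Play $\pi_t\sim\rho$ and observe $o_t$.\;
Set $w_{t+1,j}=\frac12\big(w_{t,j}+\hat w_j(\cdot|\pi_t,o_t)\big)$ for every $j$.\;
}
\end{algorithm}

In the next two theorems, $\eta$ is chosen as in Section~\ref{sec:proof}.

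\begin{theorem}[Pushforward coverability]\label{thm:push}
Let $m=k-1$ under full information and $m=k$ under bandit feedback. Then \Alg{} satisfies
\[
\Reg\lesssim L^2(3L)^k\sqrt{D_m}\Big(\sqrt{T\,\Gamma_{k,J}}+2^{-kJ}T\Big).
\]
If $\calP$ has entropy exponent $p$, then $k=\lceil p/2\rceil+1$ and $J=\lceil\log_2T\rceil$ give
\[
\Reg=\order_p\Big(L^{k+2}\big(LA\Cp\log(2A\Cp)\big)^{m/2}\sqrt{T(\log|\Pi|+B\log T)}\Big).
\]
\end{theorem}

For a fixed loss, a uniformly chosen $\pi_t$ is therefore $\eps$-optimal relative to $\Pi$ in expectation after $\otil(\eps^{-2})$ episodes, for every $p$. The theorem also applies to an infinite policy class through a cover. If that class has entropy $\delta^{-r}$ in the distance $\max_x\mathrm{TV}(\pi(\cdot|x),\pi'(\cdot|x))$, then a $\delta$-cover loses at most $L^2\delta$ per episode. The resulting exponent of $T$ is $\frac{r+1}{r+2}$, which depends on the policy class alone.

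\begin{theorem}[Coverability]\label{thm:cov}
With $k=2$, \Alg{} satisfies
\[
\Reg\lesssim L^5\sqrt{\Cc}\cdot\begin{cases}
\sqrt{T\,\Gamma_{2,J}}+4^{-J}T&\text{under full information},\\
\sqrt{(J+1)T\,\Gamma_{2,J}}+2^{-J}T&\text{under bandit feedback}.
\end{cases}
\]
If $\calP$ has entropy exponent $p$, a suitable $J$ gives $\Reg=\otil\big(L^5\sqrt{\Cc}(\sqrt{T\log|\Pi|}+\sqrt B\,T^{\omega})\big)$, where $\omega=\max\{\frac12,\frac p{p+2}\}$ under full information and $\omega=\max\{\frac12,\frac{p-1}p\}$ under bandit feedback.
\end{theorem}

The following lower bounds, proved in Appendix~\ref{app:lower}, apply even to learners that play outside $\Pi$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $p>0$ and $A\ge2$, and let $T$ be sufficiently large. In each case below, there are a policy class $\Pi$ and a class $\calP$ with $\calH(\delta)\le\delta^{-p}$ for all $\delta>0$, such that every learner has the stated regret for some $P\in\calP$ and some loss that is the same in all episodes.
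\begin{enumerate}
\item[(a)] The transitions have rank at most two, $L=\lceil p/2\rceil+1$, $|\Pi|=A^{\lceil p/2\rceil}$, the loss is known, and $\Reg\ge\frac1{30}\sqrt{A^{\lceil p/2\rceil}T}$.
\item[(b)] For $p>2$ and $A=2$: $\Cc\le4$, both $L$ and $\log|\Pi|$ are $\order(\log T)$, the loss is known, and $\Reg=\Omega(T^{p/(p+2)})$.
\item[(c)] For $p>2$ and $A=2$: $\Cc\le4$, both $L$ and $\log|\Pi|$ are $\order(\log T)$, the feedback is bandit, and $\Reg=\Omega(T^{(p-1)/p})$.
\end{enumerate}
\end{theorem}

For $p\le2$, part (a) with $A=2$ gives the lower bound $\Omega(\sqrt T)$ under coverability as well. The horizon must grow in (b) and (c), since importance weighting gives $\sqrt T$ regret when $A^L$ is constant.

\section{Analysis}\label{sec:analysis}

We first reduce the regret to a Bayesian problem with one episode. Let $\mu$ be a finitely supported distribution of $(P,\ell,\pi^\star)$, and let $\rho$ be the law of $\pi^\star$. Draw $\pi\sim\rho$ independently, and let $o$ be the observation under $(P,\ell,\pi)$. Define
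\[
\Gap\triangleq\E\big[V_{P,\ell}(\pi)-V_{P,\ell}(\pi^\star)\big],\qquad I_j\triangleq I(\theta_j;o),\qquad\calI\triangleq\sum_{j=0}^J\lambda_jI_j.
\]
All lemmas of this section are proved in Appendix~\ref{app:analysis}.

\begin{lemma}\label{lem:reduction}
Suppose that $\Gap\le\sqrt{K\calI}+\beta$ for every such $\mu$. Then Algorithm~\ref{alg:main} with $\eta=\sqrt{\Gamma_{k,J}/(KT)}$ has $\Reg\le3\sqrt{KT\,\Gamma_{k,J}}+\beta T$.
\end{lemma}

\subsection{Bounding Each Term}

\paragraph{Higher-order widths.}
Fix $\mu$, and let $Q$ be a copy of $P$ that is independent of all other variables. Define
\[
\psi(z)\triangleq\frac{|P(z)-Q(z)|}{P(z)+Q(z)},\qquad
\Delta(y)\triangleq\sum_{x'}\big(P(z)+Q(z)\big)\psi(z)^{2k},\qquad
W\triangleq\E\,\E^{Q,\rho}\sum_h\Delta(y_h),
\]
where $z=(y,x')$, and $\psi(z)=0$ if both probabilities vanish. For $k=1$, $\Delta$ would be equivalent to the squared Hellinger distance. By exchangeability, $W$ is unchanged if $\E^{Q,\rho}$ is replaced by $\E^{P,\rho}$. The next lemma explains the weights $\lambda_j$.

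\begin{lemma}\label{lem:width}
$W\le L\big(176\,\calI+\eps_J^{2k}\big)$.
\end{lemma}

\paragraph{The remainder of the expansion.}
Call a triple \emph{good} if $\psi(z)\le\frac1{3L}$, and call a trajectory good if all its triples are good. Otherwise they are \emph{bad}. Let $v(z)\triangleq P(z)/Q(z)-1$ for good triples with $Q(z)>0$, and let $v(z)\triangleq0$ for all other triples. Then $|v|\le3\psi$ and $|v|\le1/L$, because $|v|\le2\psi/(1-\psi)$ on good triples. With $\bar v(y)\triangleq\sum_{x'}Q(z)v(z)$, define
\[
\Lambda(\tau)\triangleq\ind{\tau\text{ good}}\prod_h\big(1+v(z_h)\big),\qquad
\Lambda_k(\tau)\triangleq\sum_{|S|<k}\prod_{h\in S}v(z_h)-\sum_h\bar v(y_h),
\]
where $S$ ranges over subsets of $\{0,\ldots,L-1\}$. Thus $\Lambda_k\in\calF_{k-1}$ is the truncation of \eqref{eq:expand} with its linear term centered. For every policy $\pi$,
\begin{equation}\label{eq:ratio}
0\le\Lambda\le e,\qquad\Lambda(\tau)\,\PP^{Q,\pi}(\tau)=\ind{\tau\text{ good}}\,\PP^{P,\pi}(\tau).
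\end{equation}

\begin{lemma}\label{lem:taylor}
Let $U\triangleq(3L)^{2k}W$ and $R(z)\triangleq(3L)^k\big(e\,\psi(z)^k+\sqrt{\Delta(y)}\big)$. Then $|\Lambda(\tau)-\Lambda_k(\tau)|\le\sum_hR(z_h)$ for all $\tau$, and
\[
\E\,\E^{Q,\rho}\sum_hR(z_h)^2\le17U,\qquad\E\,\PP^{P,\rho}[\tau\text{ bad}]=\E\,\PP^{Q,\rho}[\tau\text{ bad}]\le U.
\]
\end{lemma}

\paragraph{From the comparator to the learner.}
The gap involves trajectories of $\pi^\star$, while the information comes from trajectories of an independent policy. The next lemma relates the two. Part (a) is the usual consequence of coverability, and part (c) is what allows orders above two.

\begin{lemma}\label{lem:decouple}
Fix $Q\in\calP$ and let $\sigma\sim\rho$. Let $g$ and $G$ be random functions of triples and of trajectories, which may depend on $\sigma$.
\begin{enumerate}
\item[(a)] $\E\,\E^{Q,\sigma}\sum_h|g(z_h)|\le\big(L\Cc\,\E\,\E^{Q,\rho}\sum_hg(z_h)^2\big)^{1/2}$.
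\item[(b)] If $G=G_0+\sum_hg(z_h)$, where $G_0$ does not depend on $\tau$ and $\sum_{x'}Q(z)g(z)=0$ for all $y$, then $\E\,\E^{Q,\sigma}|G|\le\big(2L\Cc\,\E\,\E^{Q,\rho}G^2\big)^{1/2}$.
\item[(c)] If $G\in\calF_m$ with $m\ge1$, then $\E\,\E^{Q,\sigma}|G|\le\big(D_m\,\E\,\E^{Q,\rho}G^2\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\paragraph{Bounding the gap.}
We apply Lemma~\ref{lem:decouple} to the low-degree part of the density of the observation. Under bandit feedback, the observed loss depends on the trajectory, which raises the degree by one.

\begin{lemma}\label{lem:gap}
We have $\Gap\lesssim L\sqrt{D(I_0+LU)}$ in each of the following cases: (i) bandit feedback and $D=D_k$; (ii) full information and $D=D_{k-1}$; (iii) full information, $k=2$, and $D=2L\Cc$.
\end{lemma}

Coverability does not control functions of degree two. For the remaining case, we instead chain the importance weights over the nested partitions.

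\begin{lemma}\label{lem:chain}
Under bandit feedback with $k=2$, we have $\Gap\lesssim L^5\sqrt{\Cc}\big(\sqrt{(J+1)\calI}+\eps_J\big)$.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:push} and~\ref{thm:cov}}\label{sec:proof}

Since $I_0\le\calI$, Lemmas~\ref{lem:width} and~\ref{lem:gap} give, for an absolute constant $c$,
\[
\Gap\le\sqrt K\big(\sqrt{\calI}+\eps_J^k\big),\qquad K=cL^4(3L)^{2k}D.
\]
We apply Lemma~\ref{lem:reduction} with this $K$, with $\beta=\sqrt K\eps_J^k$, and with the learning rate stated there. Cases (i) and (ii) give the first bound of Theorem~\ref{thm:push}, and case (iii) gives the full-information bound of Theorem~\ref{thm:cov}. The bandit bound of Theorem~\ref{thm:cov} follows in the same way from Lemma~\ref{lem:chain}, with $K=cL^{10}\Cc(J+1)$ and $\beta=cL^5\sqrt{\Cc}\,\eps_J$.

Now let $\calH(\delta)\le B\delta^{-p}$. Then
\[
\Gamma_{k,J}\le1+\log|\Pi|+4^pB(J+1)\max\big\{1,\eps_J^{2k-2-p}\big\}.
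\]
If $2k-2\ge p$, the maximum equals one and we take $J=\lceil\log_2T\rceil$. This completes Theorem~\ref{thm:push} and the case $p\le2$ of Theorem~\ref{thm:cov}. For $k=2$ and $p>2$, we take $\eps_J$ within a factor of two of $T^{-1/(p+2)}$ under full information, and of $T^{-1/p}$ under bandit feedback. In the first case, $(T\eps_J^{2-p})^{1/2}$ and $T\eps_J^2$ are both $\order_p(T^{p/(p+2)})$. In the second, $(T\eps_J^{2-p})^{1/2}$ and $T\eps_J$ are both $\order_p(T^{(p-1)/p})$. \hfill$\blacksquare$

\section{Conclusion}

Against a finite policy class, low-rank and pushforward coverable MDPs admit $\otil(\sqrt T)$ regret with polynomial dependence on the horizon, however large the entropy exponent of the transition class is. That exponent appears instead in the power of $A$. Under coverability alone, the second-order rate is optimal with full information, and bandit feedback is strictly harder when $p>2$. It remains open to obtain an oracle-efficient algorithm, to find the optimal power of $L$ and the last factor of $\sqrt A$ under bandit feedback, and to determine the rates when entropy is measured in the Hellinger distance.

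\appendix
\section{Omitted Details in Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of the Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Parameterize \eqref{eq:program} by $\rho$ and $Z_j(\theta,\pi,o)=\rho(\pi)\hat w_j(\theta|\pi,o)$. These variables range over a polytope. For fixed $(P,\ell,\pi^\star)$, the objective is convex in them, because $\rho\log\frac{w+Z/\rho}{2w}$ is the perspective of a concave function. It is also continuous, since $w_{t,j}>0$ makes the logarithm bounded.

We use the minimax theorem of \citet{fan1953}: $\min_x\sup_\mu f=\sup_\mu\min_xf$ when $f$ is continuous and convex in $x$ on a compact convex set, and concave in $\mu$ on a convex set. It is thus enough to bound the $\mu$-average of the objective for each finitely supported $\mu$, with $\rho$ and $\hat w_j$ depending on $\mu$.

Take $\rho$ to be the law of $\pi^\star$, and $\hat w_j(\cdot|\pi,o)$ to be the law of $\theta_j$ given $o$. By the AM-GM inequality,
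\[
2\,\E\log\frac{w_{t,j}(\theta_j)+\hat w_j(\theta_j|\pi,o)}{2w_{t,j}(\theta_j)}\ge\E\log\frac{\hat w_j(\theta_j|\pi,o)}{w_{t,j}(\theta_j)}=I_j+\mathrm{KL}\big(\mathrm{law}(\theta_j)\,\|\,w_{t,j}\big)\ge I_j.
\]
The value of \eqref{eq:program} is therefore at most $\sup_\mu(\Gap-\calI/\eta)\le\eta K/4+\beta$.

In episode $t$, apply this bound to the true transition, the loss $\ell_t$, and a fixed comparator, conditionally on $\ell_t$ and the past. The labels do not change with $t$, so the logarithms telescope to $\log(w_{T+1,j}(\theta_j)/w_{1,j}(\theta_j))\le\log|\Theta_j|$. By \eqref{eq:penalty}, $\Reg\le T(\eta K/4+\beta)+8\Gamma_{k,J}/(3\eta)$, and the choice of $\eta$ proves the claim.
\end{proof}

\subsection{Proofs for Bounding the Width and the Remainder}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $q_j(y)=\E[q^{P,\rho}(y)\,|\,\theta_j]$ and $P_j(z)=\E[q^{P,\rho}(y)P(z)\,|\,\theta_j]/q_j(y)$. When $q_j(y)=0$, set $P_j(z)=\E[P(z)\,|\,\theta_j]$. On layer $h$, the product $q_jP_j$ is the conditional law of $z_h$ given $\theta_j$. Each row of $P_j$ is an average over the cell of $P$, so $\dist(P_j,P)\le\eps_j/4$. Give $Q$ its own labels $\theta'_j$, so that $(Q,(\theta_j')_j)$ is an independent copy of $(P,(\theta_j)_j)$, and define $q_j'$ and $Q_j$ in the same way. Let $\psi_j$ be the function $\psi$ for the pair $(P_j,Q_j)$.

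Since $\psi=\tanh(\frac12|\log(P/Q)|)$, we have $\psi_j\ge\psi-\eps_j/4$. This also holds when a probability vanishes, because $P_j$ and $Q_j$ have the supports of $P$ and $Q$. If $\eps_j/2<\psi(z)\le\eps_j$, then $\psi(z)\le2\psi_j(z)$, and at this triple
\[
(P+Q)\psi^{2k}\le4e^{1/4}\lambda_j(P_j+Q_j)\psi_j^2\le11\lambda_j\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2.
\]
The last step uses $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. Triples with $\psi\le\eps_J/2$ contribute at most $2(\eps_J/2)^{2k}$ to $\Delta(y)$. Hence
\[
\Delta(y)\le\eps_J^{2k}+11\sum_{j=0}^J\lambda_j\Hel^2\big(P_j(\cdot|y),Q_j(\cdot|y)\big).
\]
Fix $j$ and a layer $h$. Conditioning on $(\theta_j,\theta_j')$ and using \eqref{eq:cond} on this layer gives
\[
\E\,\E^{Q,\rho}\,\Hel^2\big(P_j(\cdot|y_h),Q_j(\cdot|y_h)\big)\le4\,\E\,\Hel^2(q_jP_j,q_j'Q_j)\le16I_j.
\]
The second inequality uses the triangle inequality through the unconditional law of $z_h$, followed by \eqref{eq:info} and data processing. Summing over $j$ and $h$ finishes the proof.
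\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
By Markov's inequality, for every $y$,
\begin{equation}\label{eq:bad}
\sum_{x':\,z\text{ bad}}\big(P(z)+Q(z)\big)\le(3L)^{2k}\Delta(y).
\end{equation}
A union bound over the layers and exchangeability give the claim about bad trajectories. Next, $\bar v(y)$ is the sum of $P(z)-Q(z)$ over good successors, which is minus the same sum over bad successors. Since $|\bar v|\le1$, \eqref{eq:bad} gives $|\bar v(y)|\le|\bar v(y)|^{1/2}\le(3L)^k\sqrt{\Delta(y)}$.

Let $s=3L\max_h\psi(z_h)$, and let $\Lambda'$ be the first sum in the definition of $\Lambda_k$. If $\tau$ is good, then $s\le1$ and
\[
|\Lambda-\Lambda'|\le\sum_{i\ge k}\binom Li\Big(\frac sL\Big)^i\le\sum_{i\ge k}\frac{s^i}{i!}\le es^k.
\]
If $\tau$ is bad, then $s>1$, $\Lambda=0$, and $|\Lambda'|\le(1+1/L)^L\le es^k$. Together with the bound on $\bar v$, this proves $|\Lambda-\Lambda_k|\le\sum_hR(z_h)$. Finally, $\sum_{x'}Q(z)R(z)^2\le2(e^2+1)(3L)^{2k}\Delta(y)$ and $2(e^2+1)\le17$.
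\end{proof}

\subsection{Proof of the Decoupling Inequalities}

Part (c) combines correlated sampling \citep{holenstein2007} with the information-ratio argument for linear bandits \citep{russo2016}. Representing an MDP as a random deterministic one is also the basis of trajectory trees \citep{kearns1999,jia2023}. Here the successors are coupled so that the tree collapses to small width.

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
(a) Since $\E\,q^{Q,\sigma}=q^{Q,\rho}$, we have
\[
\E\sum_z\frac{q^{Q,\sigma}(z)^2}{q^{Q,\rho}(z)}\le\sum_z\max_{\pi\in\Pi}q^{Q,\pi}(z)\le L\Cc,
\]
where triples with $q^{Q,\rho}(z)=0$ are omitted. Now apply Cauchy--Schwarz to $\E\sum_zq^{Q,\sigma}(z)|g(z)|$.

(b) The terms $g(z_h)$ are martingale differences under $\PP^{Q,\rho}$, so $\E^{Q,\rho}G^2=G_0^2+\E^{Q,\rho}\sum_hg(z_h)^2$. Part (a) and Cauchy--Schwarz give the claim with the constant $1+L\Cc\le2L\Cc$.

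(c) Write $C=\Cp$. For each $h$, there is a distribution $\nu_h$ on $\calX_{h+1}$ with $Q(\cdot|y)\le C\nu_h$ for all pairs $y$ in layer $h$. Draw an infinite sequence of independent proposals $(X_i,\xi_i)$ from $\nu_h\otimes\mathrm{Unif}[0,1]$. For each such $y$, let $f(y)$ be the first $X_i$ with $\xi_i\le Q(X_i|y)/(C\nu_h(X_i))$. Then $f(y)\sim Q(\cdot|y)$, and the accepted index is geometric with success probability $1/C$. We do this independently across layers and independently of $(\sigma,G)$. Viewing $f$ as a deterministic transition, we have $\E_f\,\PP^{f,\pi}=\PP^{Q,\pi}$ for every $\pi$, because a trajectory uses one value of $f$ in each layer.

Let $n_h$ be the number of states in layer $h$ that some action sequence reaches under $f$. Then $n_{h+1}$ is at most the largest index accepted by the $An_h$ reachable pairs. These pairs are determined by earlier layers, so a union bound gives
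\[
\Pr[n_{h+1}>s]\le A\,\E[n_h]\,e^{1-s/C}\qquad\text{for all }s\ge0.
\]
Suppose that $\E n_h\le4AC^2$, as is true for $h=0$. Then $n_{h+1}$ is stochastically dominated by $C(1+2\log(2AC)+Y)$, where $Y$ is exponential with mean one. In particular, $\E n_{h+1}\le2C(1+\log(2AC))\le4AC^2$, so the domination holds in every layer by induction. Since $(\E Y^m)^{1/m}\le m$ and $\log(2AC)\ge1$, we get $(\E n_h^m)^{1/m}\le4mC\log(2AC)$. By Minkowski's inequality, the number $N=A\sum_{h<L}n_h$ of reachable pairs satisfies $\E N^m\le D_m$.

Now fix $f$. Let $\phi(\tau)\in\{0,1\}^{N^m}$ record, for each $m$-tuple of reachable pairs, whether $\tau$ visits all of them. Under $f$, a triple is determined by its pair. Hence $G(\tau)=\langle u,\phi(\tau)\rangle$ on all trajectories of $f$, for a vector $u$ depending on $(G,f)$. Let $\Sigma=\E^{f,\rho}[\phi\phi^\top]$, with pseudoinverse $\Sigma^+$. A trajectory of $\sigma$ has marginal law $\PP^{f,\rho}$, so $\phi(\tau)$ lies in the range of $\Sigma$ almost surely. By Cauchy--Schwarz,
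\[
\E\,\E^{f,\sigma}|G|\le\big(\E^{f,\rho}[\phi^\top\Sigma^+\phi]\big)^{1/2}\big(\E[u^\top\Sigma u]\big)^{1/2}\le\big(N^m\,\E\,\E^{f,\rho}G^2\big)^{1/2}.
\]
Averaging over $f$ and applying Cauchy--Schwarz once more proves the claim.
\end{proof}

\subsection{Proofs for Bounding the Gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In all three cases, $D\ge L\Cc\ge1$. Let $\zeta=4I_0+U$. Since $\Gap\le L$, we may assume that $\zeta\le1$.

\emph{Step 1: a common form for the feedback.} Write $\ell(\tau)=\frac1L\sum_h\ell(y_h)$. We reduce the observation to a pair $(\tau,b)$ as follows.
\begin{itemize}
\item Under bandit feedback, $b$ is a bit drawn with mean $\ell(\tau)$. Let $\nu$ be uniform on $\{0,1\}$, let $c(\tau,b)=b$, and let $E$ be the sure event.
\item Under full information, $b=\ell$. Let $\nu$ be the law of $\ell$, let $c(\tau,b)=b(\tau)$, and let $E$ be the event that $\mu(\ell\,|\,\pi^\star)\le4\nu(\ell)$.
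\end{itemize}
In both cases, $c\in[0,1]$ has conditional mean $\ell(\tau)$. For $b$ in the support of $\nu$, define the random function $\kappa(\tau,b)=\ind{E}\Pr[b\,|\,\tau,\ell]/\nu(b)$. For all fixed $\tau$ and $b$,
\begin{equation}\label{eq:kappa}
\sum_{b'}\nu(b')\kappa(\tau,b')\le1,\qquad\E[\kappa(\tau,b)\,|\,\pi^\star]\le4,\qquad\Pr[E^c]\le4I_0.
\end{equation}
The last bound follows from \eqref{eq:info}, because $a>4a'$ implies $a\le4(\sqrt a-\sqrt{a'})^2$.

\emph{Step 2: a change of measure.} Let $\QQ^\pi=\PP^{Q,\pi}\otimes\nu$, and define functions of $(\tau,b)$ by
\[
F=\E[\kappa\Lambda\,|\,\pi^\star,Q],\qquad\bar F=\E[F\,|\,Q],\qquad G=\E[\kappa\Lambda_k\,|\,\pi^\star,Q],\qquad\bar G=\E[G\,|\,Q].
\]
Both $F$ and $\bar F$ take values in $[0,4e]$. Let $M$ be the law of the reduced observation given $\pi^\star$, and let $\bar M$ be its unconditional law. By \eqref{eq:ratio}, $F\QQ^\rho\le M$ and $\bar F\QQ^\rho\le\bar M$ pointwise. The missing mass comes from $E^c$ and from bad trajectories. By \eqref{eq:kappa} and Lemma~\ref{lem:taylor},
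\begin{equation}\label{eq:missing}
\E\|M-F\QQ^\rho\|_1=\E\|\bar M-\bar F\QQ^\rho\|_1\le\zeta.
\end{equation}
The learner's expected loss divided by $L$ is $\bar M[c]\le\zeta+\E\,\QQ^\rho[c\bar F]$. We may replace $\rho$ by $\pi^\star$ here, since $(Q,\bar F)$ is independent of $\pi^\star$. By \eqref{eq:ratio}, the comparator's expected loss divided by $L$ is at least $\E\,\QQ^{\pi^\star}[cF]$. Therefore
\begin{equation}\label{eq:three}
\frac{\Gap}L\le\zeta+\E\,\QQ^{\pi^\star}\big[|F-G|\big]+\E\,\QQ^\rho\big[|\bar F-\bar G|\big]+\E\,\QQ^{\pi^\star}\big[|G-\bar G|\big].
\end{equation}

\emph{Step 3: the remainders.} By Lemma~\ref{lem:taylor}, \eqref{eq:kappa}, and Lemma~\ref{lem:decouple}(a) applied conditionally on $Q$,
\[
\E\,\QQ^{\pi^\star}\big[|F-G|\big]\le\E\,\E^{Q,\pi^\star}\sum_hR(z_h)\le\sqrt{17L\Cc U}.
\]
Write $\|f\|^2=\E\,\QQ^\rho[f^2]$. Conditional Cauchy--Schwarz and \eqref{eq:kappa} give $(F-G)^2\le4\,\E[\kappa(\Lambda-\Lambda_k)^2\,|\,\pi^\star,Q]$. Since $(\Lambda-\Lambda_k)^2\le L\sum_hR(z_h)^2$, Jensen's inequality and Lemma~\ref{lem:taylor} yield
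\begin{equation}\label{eq:rem}
\|\bar F-\bar G\|^2\le\|F-G\|^2\le68LU.
\end{equation}
This also bounds the third term of \eqref{eq:three} by $\sqrt{68LU}$.

\emph{Step 4: the low-degree term.} Since $F,\bar F\le4e$, we have
\[
\|F-\bar F\|^2\le16e\,\E\,\Hel^2(F\QQ^\rho,\bar F\QQ^\rho)\le48e\,(I_0+2\zeta).
\]
The second inequality is the triangle inequality through $M$ and $\bar M$, together with \eqref{eq:missing}, \eqref{eq:info}, and data processing. Combining this with \eqref{eq:rem} gives $\|G-\bar G\|^2\lesssim I_0+LU$.

Fix $Q$ and $b$, and view $G-\bar G$ as a function of $\tau$. In case (i), $\kappa(\cdot,b)\in\calF_1$, so $G-\bar G\in\calF_k$. Under full information, $\kappa$ does not depend on $\tau$, so $G-\bar G\in\calF_{k-1}$. In case (iii), moreover, $\Lambda_2=1+\sum_h(v(z_h)-\bar v(y_h))$, so $G-\bar G$ has the form required in Lemma~\ref{lem:decouple}(b). Applying part (b) or (c) of that lemma and averaging over $(Q,b)$ bounds the last term of \eqref{eq:three} by $\sqrt D\,\|G-\bar G\|$. As $\zeta\le\sqrt\zeta$, every term of \eqref{eq:three} is at most a constant times $\sqrt{D(I_0+LU)}$.
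\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $j_0=\lceil\log_2L\rceil$, so that $\frac12<L\eps_{j_0}\le1$. If $J<j_0$, then $L\eps_J>1$ and the claim follows from $\Gap\le L$. Assume that $J\ge j_0$.

\emph{Step 1: a Markov reference model.} In the joint law of $(P,\ell,o)$, let $\bar P(\cdot|y)$ be the law of the next state and $\bar\ell(y)$ the mean of $\ell(y)$, both conditioned on a visit to $y$. Choose them arbitrarily if $y$ is never visited. Let $\sigma$ be either $\pi^\star$ or a fresh independent draw from $\rho$, and let $\bar V$ be the state value function of $\sigma$ under $(\bar P,\bar\ell)$. The mean of $\bar V(x_0)$ is the same for both choices of $\sigma$. It therefore suffices to bound $|\E[V_{P,\ell}(\sigma)-\bar V(x_0)]|$ for each choice. Telescoping $\bar V$ along a trajectory gives
\[
V_{P,\ell}(\sigma)-\bar V(x_0)=\sum_yq^{P,\sigma}(y)\xi(y),\qquad\xi(y)\triangleq\ell(y)-\bar\ell(y)+\sum_{x'}\big(P(z)-\bar P(z)\big)\bar V(x'),
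\]
where $|\xi|\le L$.

\emph{Step 2: chaining.} Write $q=q^{P,\rho}$, and define functions on pairs by
\[
u=\frac{q^{P,\sigma}}q,\qquad u_j=\E[u\,|\,\sigma,\theta_j],\qquad\xi_j=\frac{\E[q\xi\,|\,\sigma,\theta_j]}{\E[q\,|\,\sigma,\theta_j]},
\]
with $0/0=0$ here. For fixed $\sigma$, each occupancy varies by a factor of at most $e^{L\eps_j/4}$ within a cell of $\mathcal C_j$. Hence $|u_j-u|\le(e^{L\eps_j/2}-1)u\le L\eps_ju$ for $j\ge j_0$. Let $d_{j_0}=u_{j_0}$ and $d_j=u_j-u_{j-1}$ for $j>j_0$. Then $|d_j|\le4L\eps_ju$. Because the partitions are nested, $d_j$ is a function of $(\sigma,\theta_j)$, so $\E[d_jq\xi]=\E[d_jq\xi_j]$. Writing $u=\sum_{j=j_0}^Jd_j+(u-u_J)$, we obtain
\begin{equation}\label{eq:chain}
\Big|\E\sum_yq^{P,\sigma}(y)\xi(y)\Big|\le4L\sum_{j=j_0}^J\eps_j\,\E\,\E^{P,\sigma}\sum_h|\xi_j(y_h)|+L^3\eps_J.
\end{equation}

\emph{Step 3: the information at each scale.} Let $g=|\xi_j|/L\in[0,1]$. Consider the law of $(\ell(y),x')$ given a visit to $y$, with and without conditioning on $\theta_j$. Since $\sigma$ is either part of $\theta_j$ or independent of everything else, $\xi_j(y)$ is the difference between the means of $\ell(y)+\bar V(x')\in[0,L]$ under these two laws, with $\bar V$ held fixed. Thus $g(y)$ is at most their Hellinger distance. The triple $(y_h,\ell(y_h),x_{h+1})$ is observed, so \eqref{eq:cond} and \eqref{eq:info}, applied in each layer, give
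\begin{equation}\label{eq:onpolicy}
\E\,\E^{P,\rho}\sum_hg(y_h)^2\le4LI_j.
\end{equation}

\emph{Step 4: from $\sigma$ to $\rho$.} Since $P$ may be correlated with $\sigma$, we pass through the independent copy $Q$. Let $\varphi(y)$ be the probability under $P(\cdot|y)$ of a bad triple. By \eqref{eq:bad} and $\varphi\le1$, we have $\E\,\E^{Q,\rho}\sum_h\varphi(y_h)^2\le U$. The probabilities of any good prefix under $P$ and $Q$ are within a factor of $e$ of each other. Splitting at the first bad triple gives $\PP^{P,\sigma}[\tau\text{ bad}]\le e\,\E^{Q,\sigma}\sum_h\varphi(y_h)$. Treating good and bad trajectories separately, we get
\begin{align*}
\E^{P,\sigma}\sum_hg(y_h)&\le e\,\E^{Q,\sigma}\sum_h\big(g(y_h)+L\varphi(y_h)\big),\\
\E^{Q,\rho}\sum_hg(y_h)^2&\le e\,\E^{P,\rho}\sum_hg(y_h)^2+L\,\PP^{Q,\rho}[\tau\text{ bad}].
\end{align*}
Apply Lemma~\ref{lem:decouple}(a) to $g+L\varphi$, conditionally on $Q$. Together with these two bounds, \eqref{eq:onpolicy}, and Lemma~\ref{lem:taylor}, it gives $\E\,\E^{P,\sigma}\sum_hg(y_h)\lesssim L\sqrt{\Cc(I_j+LU)}$. We substitute this into \eqref{eq:chain} and use $\sum_{j\ge j_0}\eps_j\le2/L$ to obtain
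\[
\Gap\lesssim L^3\sqrt{\Cc}\sum_{j=0}^J\eps_j\sqrt{I_j}+L^2\sqrt{\Cc LU}+L^3\eps_J.
\]
For $k=2$, Cauchy--Schwarz bounds the sum by $\sqrt{(J+1)\calI}$, and Lemma~\ref{lem:width} gives $\sqrt{LU}\lesssim L^3(\sqrt\calI+\eps_J^2)$. The claim follows.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

Our instances hide a good action sequence behind a random table of signs, in the spirit of rich-observation combination locks \citep{sekhari2021}. The set of all tables has too much entropy. We therefore replace it by a short list that is equally hard for every learner, using a version of soft covering \citep{cuff2016}.

\subsection{A Short List of Hard Instances}

Each construction has a set $\Pi$ of action sequences, viewed as policies, and models indexed by $\sigma\in\Pi$ and a table $\gamma$ of signs. Each entry of $\gamma$ is attached to an index in $[n]$, where $n=m^2T^3$ for an integer $m$ given below. The observation $o$ of an episode contains at most $m$ indices, the sequence $a\in\Pi$ that was played, and a sign $s$. The total loss of the episode is $(1-s)/2$.

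There is also a null model, with expectation $\E_0$, in which each index is drawn uniformly and independently of the past, and $s$ is a fair coin tossed after $a$ is determined. Under model $(\sigma,\gamma)$, the observation has a density $\Lambda_{\sigma,\gamma}(o)$ with respect to the null model, which does not depend on the policy. We require the following, for some $\chi>0$ and $0<\alpha\le\frac12$.
\begin{enumerate}
\item[(P1)] $\E_0[\Lambda_{\sigma,\gamma}(o)^2]\le e^\chi$ under every policy.
\item[(P2)] $\Lambda_{\sigma,\gamma}(o)$ uses only entries of $\gamma$ attached to the indices in $o$, and its average over uniform $\gamma$ is $1+\alpha s\ind{a=\sigma}$.
\item[(P3)] In model $(\sigma,\gamma)$, the policy $\sigma$ has $\E[s]=\alpha$.
\end{enumerate}
Let $\Omega$ be the finite set of sequences of $T$ observations.

\begin{lemma}\label{lem:list}
Suppose that $|\Pi|\ge2$ and $8\alpha^2T\le|\Pi|$. There is a list of $N=\lceil T^4e^{2\chi T}\log(2|\Pi||\Omega|)\rceil$ tables such that every learner has regret at least $\alpha T/8-3$ in some model $(\sigma,\gamma)$ with $\gamma$ in the list.
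\end{lemma}

\begin{proof}
For $\omega=(o_1,\ldots,o_T)$, let $\Lambda_{\sigma,\gamma}(\omega)=\prod_t\Lambda_{\sigma,\gamma}(o_t)$. Let $M=Te^{\chi T}$, and draw $\gamma_1,\ldots,\gamma_N$ independently and uniformly. By Hoeffding's inequality, for each $(\sigma,\omega)$, the bound
\[
\frac1N\sum_{i=1}^N\min\{\Lambda_{\sigma,\gamma_i}(\omega),M\}\ge\E_\gamma\min\{\Lambda_{\sigma,\gamma}(\omega),M\}-\frac1T
\]
fails with probability at most $e^{-2N/(MT)^2}<1/(|\Pi||\Omega|)$. Fix a list for which it holds for all $(\sigma,\omega)$. This list does not depend on the learner.

Fix a learner and $\sigma$, and let $S(\omega)\in[0,T]$ be the total loss. By (P1), $\E_0(\Lambda_{\sigma,\gamma}(\omega)-M)_+\le e^{\chi T}/M=1/T$. The learner's expected loss, averaged over the list, is therefore at least $\E_0[S\,\E_\gamma\Lambda_{\sigma,\gamma}(\omega)]-2$. If no two episodes share an index, then (P2) gives
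\[
\E_\gamma\Lambda_{\sigma,\gamma}(\omega)=\prod_t\big(1+\alpha s_t\ind{a_t=\sigma}\big).
\]
The right-hand side is the density of a law $\PP_\sigma$ that differs from the null law only in giving $s_t$ mean $\alpha$ when $a_t=\sigma$. Under $\PP_\sigma$, an index repeats with probability at most $(mT)^2/n=1/T$. So the average loss is at least $\E_\sigma S-3$. By (P3), the average regret is at least $\frac\alpha2(T-\E_\sigma T_\sigma)-3$, where $T_\sigma$ counts the episodes with $a_t=\sigma$.

The rest is the bandit argument of \citet{auer2002}. We have $\mathrm{KL}(\PP_0\|\PP_\sigma)=-\frac12\log(1-\alpha^2)\,\E_0T_\sigma\le\alpha^2\E_0T_\sigma$ and $\sum_\sigma T_\sigma=T$. The inequalities of Pinsker and Jensen give
\[
\frac1{|\Pi|}\sum_\sigma\E_\sigma T_\sigma\le\frac T{|\Pi|}+T\sqrt{\frac{\alpha^2T}{2|\Pi|}}\le\frac{3T}4,
\]
which proves the claim.
\end{proof}

In each construction below, $\calP$ consists of the transitions of the models in Lemma~\ref{lem:list}. For large $T$, we have $\log|\calP|\le2\chi T+\order_p(\log T)$. Each transition probability is a fixed number times a factor in $[1-\delta,1+\delta]$, where $\delta\le\frac12$, so $\calP$ has diameter at most $4\delta$. Its entropy is thus zero at scales $4\delta$ and above, and at most $\log|\calP|$ at all scales. The entropy condition of Theorem~\ref{thm:lower} holds whenever
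\begin{equation}\label{eq:entropy}
2\chi T+\order_p(\log T)\le(4\delta)^{-p}.
\end{equation}
Losses not specified below are zero. In layers where actions have no effect, policies in $\Pi$ take a fixed action.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $m=\lceil p/2\rceil$, $L=m+1$, and $\Pi=\calA^m$. Take $\calX_h=[n]\times\{\pm1\}$ for $1\le h<m$, and $\calX_m=\{\pm1\}$. The loss at $s\in\calX_m$ is $(1-s)/2$. Define signs by $g(x_0)=1$, by $g(i,r)=r\gamma(i,h)$ on $\calX_h$ for $1\le h<m$, and by $g(s)=s$ on $\calX_m$. For $x\in\calX_h$ with $h<m$, set
\[
P(x'|x,a)=\frac{1+\delta\ind{a=\sigma_h}g(x)g(x')}{|\calX_{h+1}|}.
\]
The signs sum to zero on each of $\calX_1,\ldots,\calX_m$, so this is a transition, and it has rank at most two. The null model is the case $\delta=0$, and
\[
\Lambda_{\sigma,\gamma}(o)=\prod_{h<m}\big(1+\delta\ind{a_h=\sigma_h}g(x_h)g(x_{h+1})\big).
\]
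Under the null model, each factor has conditional second moment at most $1+\delta^2$, so (P1) holds with $\chi=m\delta^2$. For fixed $o$ and uniform $\gamma$, the signs $g(x_1),\ldots,g(x_{m-1})$ are independent and uniform. When the product is expanded, only the constant term and the term that uses all $m$ factors have nonzero mean. This proves (P2) with $\alpha=\delta^m$. Under the policy $\sigma$, we have $\E[g(x_{h+1})\,|\,x_h]=\delta g(x_h)$, which proves (P3).

Choose $\delta=\sqrt A\,(8T)^{-1/(2m)}$, so that $8\alpha^2T=|\Pi|$. Since $2m<p+2$, both $T\delta^{p+2}$ and $\delta^p\log T$ tend to zero. Hence \eqref{eq:entropy} holds for large $T$, and Lemma~\ref{lem:list} gives regret at least $\frac18\sqrt{A^mT/8}-3\ge\frac1{30}\sqrt{A^mT}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}(b) and (c)}

Let $\calA=\{0,1\}$, $m=\lceil\log_2(8T)\rceil$, and $\Pi=\{0,1\}^m$. Layers $1,\ldots,m+1$ are copies of $[n]\times\{0,1\}^m\times\{\pm1\}$. From $x_0$, either action leads to $(i,u,r)$ with probability proportional to $1+\delta r\gamma(i,u)$. In layer $h\in\{1,\ldots,m\}$, the action is added modulo two to the $h$-th bit of the middle coordinate. The state in layer $m+1$ is thus $(i,u\oplus a,r)$. For $x=(i,u',r)$ in that layer, let $g(x)=r\gamma(i,u'\oplus\sigma)$.
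\begin{itemize}
\item For (b), $x$ leads to a state $s\in\{\pm1\}$ with probability $(1+\delta sg(x))/2$, and the known loss there is $(1-s)/2$. Set $\delta'=\delta$.
\item For (c), the loss at $x$ is $(1-s)/2$ with $s=g(x)$, and the episode then ends. The learner sees $s$ only at the visited state. Set $\delta'=1$.
\end{itemize}
In both cases, $L\le m+3$. Each policy in $\Pi$ permutes the states from one middle layer to the next. It therefore visits each state of layer $h$ with probability at most $2/|\calX_h|$, which gives $\Cc\le4$.

In the null model, the state in layer one is uniform and $s$ is a fair coin. Then
\[
\Lambda_{\sigma,\gamma}(o)=\big(1+\delta r\gamma(i,u)\big)\big(1+\delta'sr\gamma(i,u\oplus a\oplus\sigma)\big).
\]
Its second moment is $(1+\delta^2)(1+\delta'^2)$, so (P1) holds with $\chi=2\delta'^2$. The two factors use the same entry of $\gamma$ exactly when $a=\sigma$, so (P2) holds with $\alpha=\delta\delta'$. Under the policy $\sigma$, the sign $g(x_{m+1})=r\gamma(i,u)$ has mean $\delta$, which gives (P3). Also, $8\alpha^2T\le|\Pi|$ by the choice of $m$.

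For (b), take $\delta=\frac14T^{-1/(p+2)}$. Then $2\chi T=\frac14T^{p/(p+2)}$ and $(4\delta)^{-p}=T^{p/(p+2)}$, so \eqref{eq:entropy} holds for large $T$. Lemma~\ref{lem:list} gives regret at least $T^{p/(p+2)}/128-3$.

For (c), take $\delta=\frac14(8T)^{-1/p}$. Then $2\chi T=4T$ and $(4\delta)^{-p}=8T$, so \eqref{eq:entropy} again holds for large $T$. Lemma~\ref{lem:list} gives regret at least $\delta T/8-3=\Omega(T^{(p-1)/p})$. \hfill$\blacksquare$

\end{document}
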